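# Adaptivity Gaps for Active Automata Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a learner of finite state machines (FSMs) gains from *adaptive* output queries, in which each input may depend on the outputs already received. Kruger, Garhewal and Vaandrager (2023) left open whether such queries improve the asymptotic complexity of learning. For the class of all FSMs we show that they improve no polynomial worst-case bound. For subclasses they do help. We bound the largest possible gain from both sides, for deterministic learners that know a bound $n$ on the number of states and have unrestricted running time. With $k\ge 2$ inputs, the largest number of output queries that adaptivity saves on any class is $(1+o(1))(k-1)\,n\log_2 n$. The largest factor by which it reduces the number of input symbols lies between $\Omega(n\min\{k,n\})$ and $O(n\min\{k,n\}\log n)$. The latter bound uses a polynomial-time algorithm that replaces any adaptive query by preset queries whose total length is $O(n^2\log n)$ times larger, whatever the alphabets and the length of the query.

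**Keywords:** active automata learning; finite state machines; adaptive queries; query complexity; symbol complexity.

## 1. Introduction

In the framework of Angluin (1987), a *learner* has to identify an automaton by questioning a *teacher*. When the automaton is a finite state machine (FSM), an *output query* reveals the response to a sequence of inputs, and an *equivalence query* either confirms a hypothesis or refutes it with a counterexample. An FSM with $n$ states and $k$ inputs can be learned with $O(kn^2+n\log m)$ output queries and at most $n$ equivalence queries if counterexamples have length at most $m$ (Rivest and Schapire, 1993; Isberner et al., 2014; Vaandrager et al., 2022). For the $L^\#$ algorithm, this bound has recently been verified in a proof assistant (Wißmann, 2026). Lower bounds are due to Balcázar et al. (1997) and Kruger et al. (2023).

Output queries come in two kinds. A *preset* query fixes all its inputs beforehand, whereas an *adaptive* query chooses each input after seeing the preceding outputs. In testing theory this difference can be dramatic. An adaptive distinguishing sequence, if one exists, needs only quadratic length, while the shortest preset one may be exponentially long (Lee and Yannakakis, 1994). In learning, adaptive queries are central to ADT (Frohme, 2019), $hW$-inference (Groz et al., 2020) and the implementation of $L^\#$.

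Kruger et al. (2023) asked whether adaptive queries improve the asymptotic complexity of learning, and how they affect lower bounds. They also argued that the number of input symbols often matters more than the number of queries.

Two simulations of adaptive queries by preset ones are evident. One can extend the query by one input at a time, which squares its length. Or one can predict the outputs from the hypothesis of a standard learner and treat wrong predictions as counterexamples, which costs as much as learning the machine from scratch. We know of no better general bounds in the literature.

We answer the questions of Kruger et al. for both cost measures. Unless we say otherwise, learners are deterministic, know a bound $n$ on the number of states, and have unrestricted running time. We assume $k\ge2$, and logarithms are binary.

1. On the class of all FSMs, adaptivity gives no asymptotic gain. Every adaptive learner yields a preset learner that obeys the same bounds, with $n$ replaced by $3n+1$ and $m$ by $2m$.

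2. On any class of FSMs, adaptivity saves at most $(k-1)n\log n+O(kn\log\log n)$ output queries. This is optimal, including the leading constant. So every lower bound on preset queries that grows faster than $kn\log n$ also holds for adaptive queries, with the same leading term.

3. An adaptive query that executes $S$ inputs can be answered, in polynomial time, by preset queries with $O(Sn^2\log n)$ inputs in total. Together with the simulation of item 2, this limits the gain in symbols on any class to a factor $O(n\min\{k,n\}\log n)$.

4. Some class attains a factor $\Omega(n\min\{k,n\})$. For $k=n$, one adaptive query of length $O(n^2)$ learns this class, while preset learners need $\Omega(n^4)$ symbols even with $n^2$ equivalence queries.

Section 2 fixes the model and introduces the machines behind our lower bounds. Section 3 treats the number of queries and Section 4 the number of symbols. Section 5 lists what remains open. All proofs are in Appendix A.

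## 2. A Brief Introduction to Adaptive Queries

Our FSMs are deterministic, input complete Mealy machines. The inputs are $0,\dots,k-1$. The outputs form a finite set of any size that contains $0$. For a nonempty input sequence $u$, we write $f_{\mathcal M}(u)$, or just $f(u)$, for the last output that $\mathcal M$ produces on $u$.

An *adaptive query* is a finite decision tree. Each inner node carries an input and has one child per output. The teacher runs the target from its initial state and follows the outputs down to a leaf. We call this path the *true branch*, and we charge the query for the inputs on it. The tree may be given by a procedure that maps the outputs seen so far to the next input or to "stop". In running times, a call to this procedure counts as one step. A *preset query* is a single input sequence. Both kinds of query return all outputs produced. A counterexample also comes with the outputs of the target; without this convention, they cost one more query.

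A *learner for a class* $\mathcal C$ stops with an FSM equivalent to the target, for every target in $\mathcal C$ and every teacher. It is *preset* if all its output queries are preset. We write $\sharp outp$, $\sharp equiv$ and $\sharp symb$ for its worst-case numbers of output queries, equivalence queries, and inputs in output queries. Counting resets too would at most double $\sharp symb$. The argument $(L,\mathcal C)$ refers to learner $L$ on class $\mathcal C$. The argument $(L,n,k,m)$ refers to all FSMs with at most $n$ states and $k$ inputs, with counterexamples of length at most $m$.

Our running example is a challenge-response protocol that we call an *echo machine*. It has parameters $\kappa$, $t$ and $b$, where $2\le\kappa\le k$.

- There is a *menu*: a $\kappa$-ary tree with $t$ inner nodes, filled level by level. The inner nodes are states, the root is the initial state, and the inputs $0,\dots,\kappa-1$ select children.
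- Each of the $(\kappa-1)t+1$ leaves holds a secret $s\in\{0,1\}^b$. The transition to that leaf enters the state $\mathit{say}_s$.
- For each nonempty bit string $cu$ of length at most $b$, with first bit $c$, there are states $\mathit{say}_{cu}$ and $\mathit{hear}_{cu}$. In $\mathit{say}_{cu}$, each of the first $\kappa$ inputs produces output $c$ and leads to $\mathit{hear}_{cu}$.
- In $\mathit{hear}_{cu}$, input $c$ leads to $\mathit{say}_u$, or to the root if $u$ is empty.
- All other transitions lead to a sink, and all other outputs are $0$.

The machine has fewer than $t+2^{b+2}$ states and stores $D=((\kappa-1)t+1)\,b$ secret bits.

For instance, take $\kappa=2$, $t=1$, $b=2$ and secrets $10$ and $01$. One adaptive query selects each leaf in turn and repeats every bit that it is told:

$$
\begin{array}{l|ccccc|ccccc}
\text{input} & 0&0&1&0&0& 1&0&0&0&1\\
\text{output}& 0&\mathbf 1&0&\mathbf 0&0& 0&\mathbf 0&0&\mathbf 1&0
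\end{array}
$$

A preset query has to guess each echo, and falls into the sink at its first wrong guess.

## 3. Query Complexity Results

We start with the class of all FSMs. Any machine can be recoded so that it shows at most one informative output per run. An adaptive learner must also handle the recoded machines, and on these it has nothing to adapt to.

**Theorem 1** *For every adaptive learner $L$ for all FSMs with $k$ inputs, there is a preset learner $L'$ for these FSMs such that*
$$\sharp outp(L',n,k,m)\le \sharp outp(L,3n+1,k,2m),$$
*and the same inequality holds for $\sharp equiv$ and $\sharp symb$. If $L$ runs in polynomial time, so does $L'$.*

Kruger et al. (2023) learn two-state machines with $k+1$ output queries, one of them adaptive, and one equivalence query. They ask whether preset queries can match this. They can, if the first query is long enough to reveal how the machine behaves in the long run.

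**Theorem 2** *FSMs with at most two states can be learned with $k+1$ preset queries and one equivalence query.*

Theorem 1 says nothing about a learner that exploits the structure of a particular family of systems. For that we need a simulation that works on each individual target. We let all transition graphs with at most $n$ states vote on the true branch, using the weighted majority method of Littlestone and Warmuth (1994). Each graph fills in its outputs as they are observed, so the size of the output alphabet plays no role. The same count of transition graphs underlies the known bounds on the VC dimension and the Littlestone dimension of automata (Ishigami and Tani, 1997; Chase and Freitag, 2020).

**Theorem 3** *Let $n\ge16$ and let the target have at most $n$ states. Any sequence of adaptive queries can be answered, one after the other, by posing branches of these queries as preset queries. Besides one preset query for each true branch, this takes at most*
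$$(k-1)\,n\log n+O(kn\log\log n)$$
*preset queries in total.*

Theorem 3 makes no assumption about the purpose of the queries. It therefore also covers learners that replace equivalence queries by testing.

Echo machines give a matching lower bound. Almost all states go into the menu, and the teacher makes sure that each preset query reveals at most one bit.

**Theorem 4** *For all sufficiently large $n$ and all $k\ge2$, there is a class $\mathcal C$ of FSMs with at most $n$ states, $k$ inputs and two outputs that is learned by a single adaptive query, while every preset learner $L$ for $\mathcal C$ satisfies*
$$\sharp outp(L,\mathcal C)+\sharp equiv(L,\mathcal C)\ \ge\ (k-1)\,n\log n-O(kn\log\log n).$$
*A randomized preset learner that never errs needs at least half as many queries in expectation.*

Let $Q^{\rm pre}_r(\mathcal C)$ and $Q^{\rm ad}_r(\mathcal C)$ be the least values of $\sharp outp$ over the preset and the adaptive learners for $\mathcal C$ that pose at most $r$ equivalence queries. For $0\le r\le n$, Theorems 3 and 4 give
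$$\max_{\mathcal C}\ \big(Q^{\rm pre}_r(\mathcal C)-Q^{\rm ad}_r(\mathcal C)\big)=(1+o(1))\,(k-1)\,n\log n. \tag{1}$$
Here $\mathcal C$ ranges over all classes of FSMs with at most $n$ states and $k$ inputs, and $n\to\infty$.

The decision trees used for state identification are small. Call an inner node a *tip* if all its children are leaves. A query that successively splits a set of at most $n$ candidate states, as in $L^\#$, has at most $n$ tips. For such queries the familiar heavy-path argument gives an efficient simulation, and echo machines show that it is optimal.

**Theorem 5** *An adaptive query with $s\ge1$ tips can be answered with at most $1+\log s$ preset queries, in time polynomial in the size of the tree. The class of Theorem 4 has a learner whose queries have at most $n$ tips each, and that poses $(1-o(1))\log n$ times fewer queries than any preset learner.*

## 4. Counting Symbols

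Suppose an adaptive learner never executes more than $S$ inputs. We may cut its trees at depth $S$. Theorem 3 then gives a preset learner with $O(Skn\log n)$ symbols. For large alphabets we can do better, and in polynomial time.

The expensive part of the evident simulation is that it replays the known part of the true branch for every new input. We replace this part by a short sequence that appears to reach the same state, run ahead from there, and check the result from time to time. A failed check proves that there is a state we have not yet seen.

The evidence for that state may consist of a long access sequence and a long separating sequence. We shorten both by repeated halving. This may expose further states, and we keep them, so that each new state pays for $O(n\log n)$ long queries. The procedure combines the closedness and consistency steps of Angluin (1987) with the binary search of Rivest and Schapire (1993). Its second phase is related to discriminator finalization in TTT (Isberner et al., 2014). Unlike these algorithms, it never builds a hypothesis, which is why $k$ does not enter the bound.

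**Theorem 6** *Let $n\ge2$ and let the target have at most $n$ states. An adaptive query whose true branch has length $S$ can be answered by preset queries of total length $O(Sn^2\log n)$. The algorithm is deterministic, runs in polynomial time, and need not know $S$.*

For a lower bound, it is natural to put a long path in front of an echo machine, so that each secret bit costs a long query. But every reachable state has an access sequence shorter than $n$, so this seems to give a factor of only $n$.

To get further, we fold a known path of length $\Theta(n\min\{k,n\})$ onto $O(n)$ states in an unknown way. Shortcuts then exist, but a fixed attempt at one rarely succeeds. The few attempts that would succeed can be blocked at the price of one state each. The secrets of the echo machine encode the folding, so an adaptive learner still identifies the whole machine in one run. The construction uses the probabilistic method.

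**Theorem 7** *Let $n$ be sufficiently large, $k\ge2$ and $\kappa=\min\{k,n\}$. There is a class of FSMs with at most $n$ states, $k$ inputs and two outputs such that:*

1. *a single adaptive query of length $O(\kappa n)$ learns the class;*
2. *every deterministic preset learner for the class that poses at most $\kappa n$ equivalence queries needs $\Omega(\kappa^2n^2)$ symbols.*

Define $S^{\rm pre}_r$ and $S^{\rm ad}_r$ like $Q^{\rm pre}_r$ and $Q^{\rm ad}_r$, but with $\sharp symb$. For $0\le r\le n$, Theorems 3, 6 and 7 give
$$\Omega\big(n\min\{k,n\}\big)\ \le\ \max_{\mathcal C}\ \frac{S^{\rm pre}_r(\mathcal C)}{S^{\rm ad}_r(\mathcal C)}\ \le\ O\big(n\min\{k,n\}\log n\big), \tag{2}$$
where $\mathcal C$ ranges over the classes in (1) for which the denominator is nonzero.

**Discussion** The two measures behave differently. In queries, the gain is additive. It is of lower order whenever learning and testing together cost much more than $kn\log n$ queries. Below that level it can account for almost the entire cost.

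In symbols, the gain is a factor that grows with the alphabet until $k\approx n$ and then levels off. On the class of Theorem 7, the evident simulation that squares the length is optimal up to a constant factor.

The lower bound in (2) uses determinism. For randomized preset learners that never err we prove only a factor $\Omega(n)$; see the end of Appendix A.

## 5. Conclusions and Future Work

Adaptive queries do not improve the asymptotic worst-case complexity of learning arbitrary FSMs. On particular classes they help, and for deterministic learners (1) and (2) say by how much.

Three questions remain.

- The simulation of Theorem 3 takes exponential time. Can a polynomial-time simulation come close to its overhead?
- The two sides of (2) differ by a factor $\log n$. Which is right?
- How large is the gain in symbols over randomized preset learners when $k$ grows with $n$?

## Appendix A. Proofs

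### Proof of Theorem 1

Let the target $\mathcal M$ have transition function $\delta$ and output function $\lambda$. Define $\widehat{\mathcal M}$ with three states $q,q',q''$ for each state $q$ of $\mathcal M$, and a sink $\bot$ that always outputs $0$. The initial state is unchanged. For all inputs $a$ and all inputs $c\ne0$,
$$q\xrightarrow{0/0}q',\qquad q\xrightarrow{c/0}q'',\qquad q'\xrightarrow{a/0}\delta(q,a),\qquad q''\xrightarrow{a/\lambda(q,a)}\bot .$$
For $u=a_1\cdots a_j$, let $\hat u=0a_1\cdots0a_j$. Then $f_{\widehat{\mathcal M}}(\hat u\,c\,a)=f_{\mathcal M}(ua)$ for $c\neq0$, and $f_{\widehat{\mathcal M}}$ is $0$ on all other sequences.

Learner $L'$ runs $L$ against $\widehat{\mathcal M}$. During an adaptive query it supplies output $0$ until the inputs have the form $\hat u\,c\,a$ with $c\ne0$. If that happens, it poses the preset query $ua$, passes on the last output, and supplies $0$ from then on. So each adaptive query costs at most one preset query, which is no longer than the true branch.

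Given a hypothesis $\mathcal G$ of $L$, define $\mathcal H$ with the same states and initial state. In state $s$, input $a$ leads to the state that $\mathcal G$ reaches from $s$ on $0a$. It produces the last output of $\mathcal G$ from $s$ on $1a$. Thus $f_{\mathcal H}(ua)=f_{\mathcal G}(\hat u1a)$.

Learner $L'$ submits $\mathcal H$ and stops if it is accepted. Otherwise the counterexample has a prefix $ua$ with $f_{\mathcal H}(ua)\ne f_{\mathcal M}(ua)$. Then $\hat u1a$ is a counterexample for $\mathcal G$ of length at most $2m$, and its outputs are known. If $L$ stops with $\mathcal G$ equivalent to $\widehat{\mathcal M}$, then the corresponding $\mathcal H$ is equivalent to $\mathcal M$. ∎

### Proof of Theorem 2

For every finite transition graph there is an input sequence that, from any start state, enters a bottom strongly connected component and traverses all its transitions. To obtain it, treat the start states one after another and extend the sequence each time. Let $U$ be a concatenation of such sequences for all transition graphs with at most four states.

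Suppose two FSMs with at most two states respond equally to $U$. Their product ends in a bottom component on all of whose transitions they agree, so they end in equivalent states. Hence the query $U$ determines the minimal FSM $\mathcal B$ for the behavior of the target after $U$.

If $\mathcal B$ has two states, the target is $\mathcal B$ up to the choice of initial state. One more query settles this choice.

If $\mathcal B$ has one state, we submit it as a hypothesis. If it is refuted, the target consists of its initial state and a sink equivalent to $\mathcal B$. The input $a$ that produces the first wrong output separates these two states. The $k$ queries $d\,a$, one for each input $d$, now determine all transitions of the initial state. ∎

### Proof of Theorem 3

A *skeleton* is a transition function with an initial state from which all states are reachable, taken up to isomorphism. A skeleton has no nontrivial automorphism. So a skeleton with $j$ states can be numbered in $(j-1)!$ different ways with the initial state first. Using $j!\ge(j/\mathrm e)^j$, the number $N$ of skeletons with at most $n$ states satisfies
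$$N\le\sum_{j=1}^n\frac{j^{kj}}{(j-1)!}\le n^2\,\mathrm e^n\,n^{(k-1)n}.$$
For each skeleton we keep an *expert*, which is an FSM with that skeleton. Initially all its outputs are $0$ and its weight is $1$. Outputs and weights persist from one adaptive query to the next. Put $\beta=1/\log n\le1/4$.

To answer an adaptive query we make *attempts* until one succeeds. An attempt starts at the root with all experts active. At each inner node, each active expert predicts an output by running the inputs chosen so far. We follow the output with the largest total weight and deactivate the experts that predicted another one. On reaching a leaf, we pose the inputs of the chosen branch as a preset query.

If the response matches the chosen branch, this is the true branch and we are done. Otherwise the attempt *fails*. Each expert that disagrees with the response is then *penalized*. Its weight is multiplied by $\beta$, and it overwrites the outputs along its run with the observed ones, resolving conflicts arbitrarily.

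Consider a failed attempt and the first node at which the response leaves the chosen branch. An expert that escapes the penalty was active at this node and predicted the real output. These experts weigh no more than the disjoint set of experts that predicted the chosen output. So at least half of the total weight is penalized, and the total weight is multiplied by at most $(1+\beta)/2$.

Now consider the expert whose skeleton is that of the reachable part of the target. It only ever writes correct outputs, and each of its penalties corrects at least one transition. So it is penalized at most $kn$ times. After $F$ failed attempts, therefore,
$$\beta^{kn}\le N\Big(\frac{1+\beta}{2}\Big)^F.$$
Since $\log\frac2{1+\beta}\ge1-2\beta\ge\frac1{1+4\beta}$, we obtain
$$F\le(1+4\beta)\,(\log N+kn\log\log n)\le(k-1)\,n\log n+O(kn\log\log n).\qquad∎$$

### Proof of Theorem 4

Let $\mathcal C$ consist of all echo machines with
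$$\kappa=k,\qquad t=\lfloor n-n/\log n\rfloor,\qquad b=\lfloor\log(n/\log n)\rfloor-2 .$$
They have at most $n$ states and $D\ge(k-1)tb\ge(k-1)n\log n-O(kn\log\log n)$ secret bits. One adaptive query reads all secrets, as in Section 2.

The *probe* of a secret bit is the sequence that selects its leaf, echoes the earlier bits of that leaf, and makes the machine say this bit. The probe depends only on those earlier bits. In particular, different secrets give inequivalent machines.

**Deterministic learners.** The teacher keeps a prefix of each secret *fixed* and leaves the other bits *free*. Initially all bits are free. As long as some bit is free, it answers as follows.

- It runs a preset query until the machine is about to say a free bit. It fixes that bit to differ from the next input, or arbitrarily if there is none. The query then ends or enters the sink.
- On an equivalence query, it takes the first free bit of some secret. It fixes that bit to differ from the last output of the hypothesis on the probe, and returns the probe.

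Each query fixes at most one bit, and all answers are correct for all values of the free bits. The learner cannot stop while a bit is free, so it poses at least $D$ queries.

**Randomized learners.** Choose the bits uniformly and independently, and reveal them only when needed. Each time a preset query reveals a bit, it echoes that bit correctly with probability at most $1/2$.

On an equivalence query, the teacher reveals the remaining bits in order until one differs from the last output of the hypothesis on its probe, and returns that probe. If no bits remain, it answers in any correct way. Each revealed bit agrees with the hypothesis with probability at most $1/2$.

So, given any history, a query reveals at most two bits in expectation. A learner that never errs must have all $D$ bits revealed before it stops. It therefore poses at least $D/2$ queries in expectation. ∎

### Proof of Theorem 5

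Suppose the true branch is known down to an inner node $v$. From $v$, keep moving to an inner child with the most tips in its subtree, until a tip is reached. Pose the inputs from the root down to this tip, inclusive. The response reveals the first node of the true branch that is off the chosen path. That node is a leaf, or its subtree has at most half as many tips as that of $v$. So $1+\log s$ queries suffice.

For the class of Theorem 4, read each secret with a separate adaptive query. This takes $D/b$ queries with at most $2^b\le n$ tips each. Preset learners need $D$ queries, and $b=(1-o(1))\log n$. ∎

### Proof of Theorem 6

We call input sequences *words*, and we write $\epsilon$ for the empty word. For a set $T$ of nonempty words, the *$T$-row* of a word $u$ is $(f(ut))_{t\in T}$. Words that reach the same state have equal rows, so there are at most $n$ different $T$-rows. A nonempty word $v$ *separates* $u$ and $u'$ if $f(uv)\ne f(u'v)$.

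A *table* is a pair $(A,E)$ of sets of words such that $\epsilon\in A$, $\epsilon\notin E$, $|E|<|A|$, and the words of $A$ have pairwise different $E$-rows. We store these rows with the table. Note that $|A|\le n$.

- The table is *$\ell$-short* if all words of $A$ have length at most $\ell(|A|-1)$ and all words of $E$ have length at most $\ell|E|$. All its words then have length at most $\ell n$.
- The table *extends* $(A_0,E_0)$ if $A_0\subseteq A$, $E_0\subseteq E$ and $|E\setminus E_0|\le|A\setminus A_0|$.

The first lemma halves the length bound of a table without losing states.

**Lemma 8** *Let $(A_0,E_0)$ be a $1$-short table and $\ell\ge1$ an integer. Let $(Z,T)$ be a table that extends $(A_0,E_0)$ and whose words have length at most $2\ell n$. One can compute an $\ell$-short table $(A,E)$ that extends $(A_0,E_0)$ and has $|A|\ge|Z|$. This takes $O(\Delta n\log n)$ preset queries of length $O(\ell n)$, where $\Delta=|A|-|A_0|$.*

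*Proof.* A *block* is a nonempty word of length at most $\ell$.

**Phase 1: shortening the access words.** Put $A:=A_0$. We maintain that the words of $A$ have different $T$-rows. Call a word *foreign* if no word of $A$ has its $T$-row.

While some $z\in Z$ is foreign, cut $z$ into at most $2n$ blocks. The empty prefix of $z$ is not foreign and $z$ is. Binary search therefore finds a prefix $u$, followed in $z$ by a block $c$, such that $u$ has the row of some $a\in A$ and $uc$ is foreign.

- (a) If $ac$ is foreign, add it to $A$.
- (b) Otherwise some $t\in T$ separates $ac$ and $uc$. Add $ct$ to $T$ and $u$ to $Z$.

Let $\rho$ be the number of different $T$-rows in $A\cup Z$. It starts at $|Z|$ and never decreases. Step (b) increases it, because it splits the common row of $a$ and $u$. Step (a) increases $|A|$. So the phase ends, and at its end $\rho=|A|$. In particular, $|A|$ is at least the original $|Z|$, and there are at most $2\Delta$ steps.

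Throughout the phase we have $|Z|\le\rho$ and $|T\setminus E_0|\le\rho-|A_0|$, and hence $|T|\le n$. So $A\cup Z$ has at most $2\Delta$ words outside $A_0$, and $T$ has at most $\Delta$ words outside $E_0$. Maintaining all $T$-rows of $A\cup Z$ thus takes $O(\Delta n)$ queries. Each step evaluates $O(\log n)$ further rows. Words in $Z$ have length at most $2\ell n$, and words in $T$ have length at most $3\ell n$.

**Phase 2: shortening the separating words.** Put $E:=E_0$. We maintain that the words of $A$ have different $(E\cup T)$-rows. Say that a nonempty word *splits* if it separates two words of $A$ with the same $E$-row. This can be tested with $|A|$ queries.

While two words of $A$ have the same $E$-row, find $t\in T$ that separates them, and cut $t$ into at most $3n$ blocks. If the last block splits, add it to $E$. Otherwise, binary search finds a suffix $cv$ of $t$, with $c$ a block and $v$ nonempty, such that $cv$ splits and $v$ does not. Let $a,a'\in A$ have the same $E$-row and be separated by $cv$.

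- (c) If some $e\in E$ separates $ac$ and $a'c$, then $ce$ splits. Add it to $E$.
- (d) Otherwise $ac$ and $a'c$ have the same $E$-row and are separated by $v$. Since $v$ does not split, all words of $A$ with that $E$-row agree on $v$. So one of $ac$ and $a'c$ is separated from every word of $A$ by a word of $E\cup\{v\}$. Add that one to $A$, and add $v$ to $T$.

The number of different $E$-rows in $A$ starts at $|A_0|$ or more, and it grows with every addition to $E$. So the phase ends, after at most $\Delta$ additions to $E$ and at most $\Delta$ additions to $A$. We have $|T|\le2n$ throughout, and each step takes $O(n\log n)$ queries of length $O(\ell n)$.

The result is a table that extends $(A_0,E_0)$. Each word added to $A$ is an earlier word of $A$ followed by a block. Each word added to $E$ is a block, possibly followed by an earlier word of $E$. So the table is $\ell$-short. ∎

A *witness* against a table $(A,E)$ is a pair of words $(z,v)$, with $v$ nonempty, such that no word of $A$ has the $(E\cup\{v\})$-row of $z$.

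**Lemma 9** *Given a $1$-short table $(A_0,E_0)$ and a witness whose words have length at most $R$, one can compute a $1$-short table $(A,E)$ with $\Delta=|A|-|A_0|\ge1$, using $O(\Delta n(R+n)\log n)$ symbols.*

*Proof.* The table $(A_0\cup\{z\},E_0\cup\{v\})$ extends $(A_0,E_0)$. Let $\ell\ge1$ be the least power of two with $2\ell n\ge R$. Apply Lemma 8 with $\ell,\ell/2,\dots,1$, each time with the same $(A_0,E_0)$ and with the previous result as $(Z,T)$. The number of access words never decreases, so each application takes $O(\Delta n\log n)$ queries, for the final value of $\Delta$. The bounds on their lengths form a geometric series with sum $O(R+n)$. ∎

**The simulation.** We find the first $n$ inputs of the true branch one at a time, at a cost of at most $nS$ symbols. If the branch continues, we start from the table $(\{\epsilon\},\emptyset)$ and work in rounds.

At the start of a round we have a $1$-short table $(A,E)$ and a confirmed prefix $x$ of the true branch, with $n\le|x|<S$. Put $d=\lfloor|x|/n\rfloor$. For a word $z$, let $[z]$ be the word of $A$ with the same $E$-row. Finding it costs at most $n(|z|+n)$ symbols. If a required $[z]$ does not exist, then $z$ together with any single input is a witness, and the round *fails*.

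Put $z_0=x$. For $i=1,\dots,d$, stopping early if we reach a leaf of the tree, do the following:

1. let $y_i$ be the next input prescribed by the tree;
2. put $z_i=[z_{i-1}]\,y_i$ and query $f(z_i)$;
3. move down the tree as if $y_i$ had produced the output $f(z_i)$.

Then pose the query $xy_1y_2\cdots$. If all assumed outputs were right, this word becomes the new $x$. Otherwise the round fails, and there is a $j$ with $f(xy_1\cdots y_j)\ne f(z_j)$.

**Finding a witness.** For $p<q$, put $u_{p,q}=[z_p]\,y_{p+1}\cdots y_q$. Call the interval $(p,q)$ *sound* if $f(u_{p,q}e)=f(z_qe)$ for all $e\in E\cup\{\epsilon\}$. Intervals of length one are sound, since $u_{p,p+1}=z_{p+1}$.

If $(0,j)$ is sound, then $y_1\cdots y_j$ separates $x$ from $[x]$. As $E$ separates $x$ from the rest of $A$, the pair $(x,y_1\cdots y_j)$ is a witness.

If $(0,j)$ is unsound, keep passing to an unsound half. This ends with an unsound interval $(p,q)$ whose halves $(p,h)$ and $(h,q)$ are both sound. Since $(p,h)$ is sound, $u_{p,h}$ has the $E$-row of $[z_h]$. Since $(h,q)$ is sound and $(p,q)$ is not, $f(u_{p,q}e)\ne f(u_{h,q}e)$ for some $e\in E\cup\{\epsilon\}$. Thus $v=y_{h+1}\cdots y_q\,e$ separates $u_{p,h}$ from $[z_h]$, and $(u_{p,h},v)$ is a witness.

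Testing an interval costs $O(n(n+q-p))$ symbols, so this search costs $O(n^2\log(2d)+nd)=O(n^2d)$. In every case the words of the witness have length at most $2S$. After a failed round we apply Lemma 9 and start a new round from the same $x$.

**Cost.** Since $|x|<2nd$, a round costs $O(n^2d)$ symbols, not counting Lemma 9. This is also $O(nS)$. Every successful round except possibly the last lengthens $x$ by $d$, so the successful rounds cost $O(n^2S)$ in total. Each failed round enlarges $A$, and $|A|\le n$. So the failed rounds also cost $O(n^2S)$, and all applications of Lemma 9 together cost $O(n^2S\log n)$. All computations take polynomial time. ∎

### Proof of Theorem 7

Only the first $\kappa$ inputs are used; we call them *letters*. All other inputs lead to the sink with output $0$, so we may cut each query at its first such input. Put
$$g=\lfloor n/100\rfloor,\qquad \Lambda=\lfloor\kappa g/2\rfloor,\qquad w=\lceil4\log n/\log\kappa\rceil,\qquad \gamma=2w/g .$$
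We use Chernoff's bound in the following form: a sum of independent indicator variables with mean at most $\mu$ is at least $2\mu$ with probability at most $\mathrm e^{-\mu/3}$.

Fix a word $z=z_0\cdots z_{\Lambda-1}$ in which each letter occurs at most $g$ times and no factor of length $w$ occurs twice. A uniformly random word violates the first condition with probability at most $n\,\mathrm e^{-g/6}$. It violates the second with probability at most $\Lambda^2\kappa^{-w}\le\Lambda^2/n^4<1/2$. So $z$ exists for large $n$.

**Mazes.** A coloring $\chi$ of the positions $0,\dots,\Lambda-1$ is *proper* if different positions with the same letter have different colors. The *maze* of a proper coloring has the colors as states, the entry $\chi(0)$, and a separate exit, denoted $\chi(\Lambda)$. For each position $p<\Lambda$ it has the transition
$$\chi(p)\xrightarrow{z_p/0}\chi(p+1).$$
All other transitions lead to the sink with output $0$. The maze is deterministic because $\chi$ is proper.

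We view a run as a *walk* on positions, starting at $0$. Suppose the walk is at $p<\Lambda$ and reads letter $a$.

- If $a=z_p$, it moves to $p+1$.
- Otherwise, if some position $q$ has $\chi(q)=\chi(p)$ and $z_q=a$, it *jumps* from $p$ to this unique $q$ and moves to $q+1$.
- Otherwise it dies.

The walk *exits* when it reaches $\Lambda$.

A *random maze* uses $5g$ colors. Independently for each letter, the positions with that letter are colored by a uniformly random injection.

**Lemma 10** *For every word $y$, the probability that its walk in a random maze makes at least one jump and exits is at most $\gamma$.*

*Proof.* Regard jumps as undirected edges between positions. Call a jump *new* if its endpoints are not connected by earlier jumps. The first jump is new, and the new jumps form a forest. The *record* of a walk is the list $q_1,\dots,q_j$ of the positions at which its new jumps land.

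For fixed $y$, an exiting walk can be reconstructed from its record without knowing $\chi$. Indeed, suppose it is at $p$ and reads $a\ne z_p$. If the current component of $p$ contains a position with letter $a$, that position has the color of $p$, and the walk jumps there. Otherwise the jump is new and lands at the next entry of the record.

So a record of length $j$ can occur only if a certain forest with $j$ edges has all its edges monochromatic. Given the colors of any other positions, the color of a position is uniform over at least $4g$ values. Exposing each tree from its root, we see that the record occurs with probability at most $(4g)^{-j}$.

Next we count the records of length $j$ that belong to exiting walks. Given $q_1,\dots,q_{i-1}$, the starting position of the $i$th new jump and the place in $y$ where it occurs are determined. Hence so is the letter at $q_i$, which leaves at most $g$ choices for $q_i$.

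For the last entry there is a better bound. Fix $q_1,\dots,q_{j-1}$. Let $P$ consist of $\Lambda$, the endpoints of the first $j-1$ new jumps, and the starting position of the $j$th. Then $|P|\le2j$. After landing at $q_j$, the walk visits $q_j+1,q_j+2,\dots$ until it exits or jumps again. A further jump is not new, so it starts at an endpoint of a new jump. This straight stretch therefore ends in $P$. There are two cases.

- One of $q_j+1,\dots,q_j+w$ lies in $P$. This leaves at most $2jw$ choices for $q_j$.
- Otherwise, the $w$ letters of $y$ starting with that of the jump form the factor of $z$ that starts at $q_j$. This leaves at most one choice.

So there are at most $3jw\,g^{j-1}$ records of length $j$, and the probability in question is at most
$$\sum_{j\ge1}3jw\,g^{j-1}(4g)^{-j}=\frac{3w}{g}\cdot\frac49\le\gamma.\qquad∎$$

A *gate* consists of three mazes with disjoint colors, where the exit of each of the first two is the entry of the next. The word $x=zzz$ leads through every gate. A *bypass* of a gate is a word that reaches the last exit and does not have $x$ as a prefix.

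The next lemma combines the sampling argument of Newman (1991) with the method of alterations (Alon and Spencer, 2016).

**Lemma 11** *There are an absolute constant $c\in(0,1)$ and a family $\mathcal F$ of at most $2^{\kappa n}$ gates, each with at most $n/2$ colors, with the following property. For every set $Y$ of words of total length at most $c\Lambda^2$, some gate in $\mathcal F$ has no bypass in $Y$.*

*Proof.* Consider a gate made of three independent random mazes. A bypass jumps in at least one of them. A bypass shorter than $\Lambda$ jumps in all three. The part of a word that remains on entering a maze depends only on the earlier mazes. By Lemma 10, a word $y$ is therefore a bypass with probability at most
$$\pi(y)=\begin{cases}\gamma^3&\text{if }|y|<\Lambda,\\ 3\gamma&\text{otherwise.}\end{cases}$$

Draw $n^9$ such gates independently. Since $\pi(y)\ge n^{-3}$, the probability that $y$ bypasses a fraction $2\pi(y)$ or more of them is at most $\mathrm e^{-n^6/3}$. There are at most $2n^{n^4}$ words of length at most $n^4$, and $\Lambda^2\le n^4$. So we can fix $n^9$ *base gates* such that each word $y$ of length at most $\Lambda^2$ bypasses at most a fraction $2\pi(y)$ of them.

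Let $\mathcal F$ consist of the gates obtained from a base gate by giving each of at most $n/4$ positions a fresh color of its own. These gates have at most $15g+n/4\le n/2$ colors, and $|\mathcal F|\le n^92^{3\Lambda}\le2^{\kappa n}$.

The set $Y$ has at most $c\Lambda$ words of length at least $\Lambda$, and at most $c\Lambda^2$ nonempty words in all. By averaging, for some base gate the number of bypasses in $Y$ is at most
$$6c\Lambda\gamma+2c\Lambda^2\gamma^3\ \le\ 6c\,\kappa w+4c\,\kappa^2w^3/g .$$
We have $w\le5\log n/\log\kappa\le5(1+\log(n/\kappa))\le10\sqrt{n/\kappa}$. Hence $\kappa w\le10n$ and $\kappa^2w^3\le1000n^2$. As $g\ge n/200$, the choice $c=10^{-7}$ leaves at most $n/4$ bypasses.

For each of these bypasses, give a fresh color to the position where its first jump starts. Each of them now dies at that position. Recoloring only removes possible jumps, so it creates no new bypass. The resulting gate belongs to $\mathcal F$. ∎

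**The class.** Take the echo machines with parameters $\kappa$, $b=\lfloor\log n\rfloor-4$ and $t=\lceil8n/b\rceil$. For large $n$ they have at most $n/2$ states, including the sink. Their number $D$ of secret bits satisfies $D\ge4\kappa n$ and $D=O(\kappa n)$.

Fix a map $\varphi:\{0,1\}^D\to\mathcal F$ that is surjective on every subcube with at least $D/2$ free coordinates. Such a map exists. Indeed, $|\mathcal F|\le2^{D/4}$, so a uniformly random map fails with probability at most $3^D\,2^{D/4}\exp(-2^{D/4})<1$.

For $s\in\{0,1\}^D$, let $\mathcal M_s$ consist of the gate $\varphi(s)$, whose last exit is the root of the echo machine with secrets $s$. The initial state is the entry of the gate. This machine has at most $n$ states. Our class consists of all $\mathcal M_s$.

**Part 1.** The adaptive query applies $x$ and then reads all secrets. The menu has depth $O(b)$, so the query has length $3\Lambda+O(D)=O(\kappa n)$. It reveals $s$, and hence $\mathcal M_s$.

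**Part 2.** Let a deterministic preset learner play against the following teacher.

- An output query that does not begin with $x$ receives only zeros.
- On output queries that begin with $x$, and on equivalence queries, the teacher uses the strategy for deterministic learners from the proof of Theorem 4. It outputs zeros along $x$ and puts $x$ in front of each probe.

Continue until the learner stops, or is about to exceed $c\Lambda^2$ symbols or $\kappa n$ equivalence queries.

Fewer than $\kappa n$ of the answered output queries begin with $x$. So at most $2\kappa n-1$ bits are fixed, and at least $D/2+1$ bits are free. By Lemma 11, there is a gate $G\in\mathcal F$ that none of the answered output queries bypasses.

Choose one free bit. For either value of this bit, the other free bits can be set so that $\varphi(s)=G$. We obtain two inequivalent machines in the class, and all answers given are correct for both. The learner therefore has not stopped. By assumption it does not exceed $\kappa n$ equivalence queries on a machine of the class. So it uses more than $c\Lambda^2=\Omega(\kappa^2n^2)$ symbols. ∎

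**Remark on randomized learners.** Take the echo machines above with $\kappa=2$, so that $D\ge8n$, and replace the gate by a plain chain of $\lfloor n/2\rfloor$ states. One adaptive query of length $O(n)$ learns this class. Consider a randomized preset learner that never errs and poses at most $n$ equivalence queries. By the last part of the proof of Theorem 4, it needs in expectation at least $D/2-n\ge3n$ output queries that pass the chain. These contain $\Omega(n^2)$ symbols, which gives the factor $\Omega(n)$ mentioned in Section 4.
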